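\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Cliques, Colorings, and Semidefinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mirka, Smedira, and Williamson \cite{MSW22}. For a $(k-1)$-tree on $n$ vertices, they show that the semidefinite program for the strict vector chromatic number has an optimal dual solution of rank at least $n-k+1$, so that every optimal primal solution has rank at most $k-1$. We observe that each $k$-clique is by itself an optimal dual solution, and we average these solutions. The kernel of the average is described by a recurrence with $k-1$ initial values. Both rank bounds and the uniqueness of the primal optimum can be read off from this recurrence.

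We also give short proofs of their results on graphs with several colorings and on the program with costs. Finally, we determine all optimal dual solutions for a $(k-1)$-tree, and show that a perfect graph with clique number $k$ has an optimal dual solution of rank at least $n-k+1$ exactly when it is uniquely $k$-colorable.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, and let $k\ge2$ be an integer. A {\em $k$-coloring} is a map $c:V\to\{1,\dots,k\}$ that takes different values at the two ends of each edge. A $k$-colorable graph is {\em uniquely $k$-colorable} if all of its $k$-colorings partition $V$ in the same way. A {\em $k$-clique} is a set of $k$ pairwise adjacent vertices.

Semidefinite bounds for coloring go back to Lov\'asz \cite{Lovasz79}. We work with the formulation of Karger, Motwani, and Sudan \cite{KMS98}, whose {\em strict vector chromatic number} program asks for unit vectors $v_1,\dots,v_n$ and the least $\alpha$ such that $v_i\cdot v_j=\alpha$ on every edge. Sending the classes of a $k$-coloring to the corners of a regular simplex achieves $\alpha=-1/(k-1)$.

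Mirka, Smedira, and Williamson \cite{MSW22} (MSW) call this the {\em reference solution}, and ask when duality forces the program to return it. For a $k$-colorable graph with a $k$-clique, they say that an optimal dual solution has {\em sufficiently high rank} if its rank is at least $n-k+1$. Their main theorem \cite[Theorem 3.3]{MSW22} states that every $(k-1)$-tree has such a solution, and hence that all of its optimal primal solutions have rank at most $k-1$.\footnote{All statement numbers and comparisons of proofs refer to the arXiv version of \cite{MSW22}.} They deduce that the reference solution is the only optimum \cite[Theorem 3.4]{MSW22}.

The proof of MSW, which is the only earlier one we know, defines the dual matrix entry by entry from degrees and numbers of common neighbors. Two inductions count the edges and triangles of a $(k-1)$-tree, and two calculations with these counts check the dual constraint and the objective value. A third induction proves positive semidefiniteness, and a fourth bounds the rank. Uniqueness then takes a linear independence calculation, an intersection of hyperplanes, and a fifth induction.

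Our proof starts from the quadratic form
\[
x\longmapsto \sum_{Q}\Big(\sum_{i\in Q}x_i\Big)^2,
\]
where $Q$ runs over the $k$-cliques created as the $(k-1)$-tree is built. Each square, once scaled, is an optimal dual solution, and hence so is their average. Thus no edges or triangles of the graph need to be counted, and positive semidefiniteness is automatic. The form vanishes exactly when each new vertex carries minus the sum of the values on its earlier neighbors. This one recurrence replaces the separate arguments for rank and for uniqueness. The proof uses only elementary linear algebra, and we include the duality that it needs.

Several ingredients appear in earlier work. Our matrix is the same as that of MSW, whose inductions add its rank-one terms one at a time. They also use a sum over cliques as a dual solution for a program with costs, without studying its rank \cite[Section 6.2]{MSW22}. Squaring the sum over a single clique is the standard way to show that $\alpha\ge-1/(k-1)$. The closest argument elsewhere is in rigidity theory: Alfakih \cite[Lemmas 2.4 and 3.1]{Alfakih12}, building on Alfakih, Taheri, and Ye \cite{ATY13}, obtains stress matrices of maximum rank for chordal frameworks in general position as $ZZ^T$, with $Z$ triangular and its columns supported on cliques. The mechanism there is the same, although the reference solution repeats points and so is not in general position. Pak and Vilenchik \cite{PV13} and Godsil et al.\ \cite{GRRSV15,GRRSV18} use certificates of high rank to prove uniqueness of vector colorings for other families. Our contribution is to see that verifying optimality one clique at a time, and then working only with the kernel, makes the rest of the proof in \cite{MSW22} unnecessary.

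Section \ref{sec:prelim} sets up the programs. Section \ref{sec:svcn} proves the main theorem, uniqueness, and the converse for graphs with several colorings. Section \ref{sec:costs} treats the program with costs in the same way. Section \ref{sec:further} gives two further consequences of the method and two questions.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix notation and recall the standard duality argument (see, e.g., Alizadeh \cite{Alizadeh95}). We write $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$, and $A\succeq0$ means that $A$ is symmetric and positive semidefinite. The indicator vector of a set $Q$ is $\one_Q$, the all-ones vector is $\one$, and the standard basis vectors are $e_i$. A {\em nonedge} is a pair of distinct nonadjacent vertices.

In terms of the Gram matrix $X=(v_i\cdot v_j)$, the primal and dual programs are
\[
\begin{array}{lll@{\qquad\qquad}lll}
\text{minimize} & \alpha & & \text{maximize} & -\tr S &\\
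\text{subject to} & X_{ij}=\alpha & \text{on edges,} & \text{subject to} & S_{ij}=0 & \text{on nonedges,}\\
\text{(SVCN-P)} & X_{ii}=1 & \text{for } i\in V, & \text{(SVCN-D)} & \sum_{i\ne j}S_{ij}\ge1, &\\
& X\succeq0,\ \alpha\le0, & & & S\succeq0. &
\end{array}
\]
The sum is over ordered pairs. MSW express the two scalar inequalities by adding a $0$th row and column, with corner entries $-\alpha$ and $\sum_{i\ne j}S_{ij}-1$ respectively. Their rank statements concern the $n\times n$ blocks $X$ and $S$ displayed here.

\begin{fact}\label{fact:duality}
If $(X,\alpha)$ and $S$ are feasible, then $\alpha\ge-\tr S$. If equality holds, then both are optimal and $SX=0$.
\end{fact}

\begin{proof}
By the constraints,
\[
\|S^{1/2}X^{1/2}\|_F^2=S\bullet X=\tr S+\alpha\sum_{i\ne j}S_{ij}\le \tr S+\alpha .
\]
So the right side is nonnegative, and if it is zero, then $S^{1/2}X^{1/2}=0$ and hence $SX=0$.
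\end{proof}

For $a=1,\dots,k$, let $u_a=\sqrt{k/(k-1)}\,(e_a-\one/k)\in\R^k$. These are unit vectors with pairwise inner products $-1/(k-1)$. They sum to zero and span a space of dimension $k-1$. The {\em reference solution} of a $k$-coloring $c$ is the Gram matrix $X^c=(u_{c(i)}\cdot u_{c(j)})$, which is feasible with $\alpha=-1/(k-1)$.

\section{The Strict Vector Chromatic Number SDP}\label{sec:svcn}

In this section, we prove the theorems of MSW on the following class of graphs.

\begin{definition}\label{def:tree}
A graph on $n\ge k$ vertices is a {\em $(k-1)$-tree} if its vertices can be numbered $1,\dots,n$ so that, for each $t=k,\dots,n$, the set $Q_t$ consisting of $t$ and its lower-numbered neighbors is a $k$-clique.
\end{definition}

This is the usual definition: $Q_k=\{1,\dots,k\}$ is the starting clique, and the other vertices are numbered in the order in which they are attached. No vertex has more than $k-1$ lower-numbered neighbors, so greedy coloring gives a $k$-coloring.

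\begin{theorem}[{\cite[Theorem 3.3]{MSW22}}]\label{thm:main}
If $G$ is a $(k-1)$-tree on $n$ vertices, then (SVCN-D) has an optimal solution of rank $n-k+1$, and every optimal solution $X$ of (SVCN-P) has rank at most $k-1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.4]{MSW22}}]\label{thm:unique}
If $G$ is a $(k-1)$-tree, then (SVCN-P) has no optimal solution other than the reference solution. Thus the optimal vectors are determined up to rotation.
\end{theorem}

We need one lemma, which holds for all $k$-colorable graphs.

\begin{lemma}\label{lem:cliques}
Let $\cQ$ be a nonempty family of $k$-cliques in a $k$-colorable graph. Then both programs have optimal value $-1/(k-1)$, and
\[
S(\cQ)=\frac{1}{|\cQ|}\sum_{Q\in\cQ}\frac{\one_Q\one_Q^T}{k(k-1)}
\]
is an optimal dual solution. Its kernel consists of the vectors that sum to zero on every $Q\in\cQ$.
\end{lemma}

\begin{proof}
The matrix $\one_Q\one_Q^T$ is positive semidefinite and vanishes on nonedges. It has $k$ ones on the diagonal and $k(k-1)$ ones off it. Hence each term $\one_Q\one_Q^T/(k(k-1))$ is dual feasible with value $-1/(k-1)$, and so is the average of these terms. A reference solution has the same value, so both are optimal by Fact \ref{fact:duality}. The description of the kernel holds because $x^TS(\cQ)x$ is a positive multiple of $\sum_{Q\in\cQ}(\one_Q^Tx)^2$.
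\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cliques}, the matrix $S=S(\{Q_k,\dots,Q_n\})$ is optimal, and $x\in\ker S$ if and only if
\begin{equation}\label{eq:rec}
x_t=-\sum_{i\in Q_t\setminus\{t\}}x_i\qquad\text{for } t=k,\dots,n.
\end{equation}
The right side involves only indices less than $t$. So $x_1,\dots,x_{k-1}$ can be chosen freely, and they determine $x$. Thus $\dim\ker S=k-1$ and $\rank S=n-k+1$. By Fact \ref{fact:duality}, the columns of any optimal $X$ lie in $\ker S$, so $\rank X\le k-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:rec}, each column of an optimal $X$ is determined by its first $k-1$ entries, and by symmetry so is each row. Hence $X$ is determined by its leading $(k-1)\times(k-1)$ block. The constraints fix this block, since $\{1,\dots,k-1\}$ is a clique and $\alpha=-1/(k-1)$. So the reference solution, which is optimal, is the only optimum.
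\end{proof}

We next consider graphs with more than one coloring. MSW average two reference solutions and compare their kernels by solving linear equations. The rank can instead be seen directly by writing the average as a direct sum of vector colorings, as is done for graph products in \cite{GRRSV18}.

\begin{theorem}[{\cite[Theorem 3.10]{MSW22}}]\label{thm:multiple}
Suppose that $G$ has a $k$-clique $K$ and two $k$-colorings $c,c'$ that partition $V$ differently. Then some optimal primal solution has rank at least $k$, and every optimal dual solution has rank at most $n-k$.
\end{theorem}

\begin{proof}
Rename the colors so that $c$ and $c'$ agree on $K$, and choose a vertex $j$ with $c(j)\ne c'(j)$. The matrix $X=(X^c+X^{c'})/2$ is optimal by Lemma \ref{lem:cliques}, and it is the Gram matrix of the vectors $w_i=(u_{c(i)},u_{c'(i)})/\sqrt2$. The vectors $w_i$ with $i\in K$ span a space of dimension $k-1$, all of whose elements have the form $(u,u)$. The vector $w_j$ does not have this form, so $\rank X\ge k$. Every optimal dual solution $S$ satisfies $SX=0$, so $\rank S\le n-k$.
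\end{proof}

The planar characterization now follows as it does in \cite{MSW22}.

\begin{corollary}[{\cite[Corollary 3.11]{MSW22}}]
A planar graph with a $4$-clique has an optimal dual solution of rank at least $n-3$ exactly when it is uniquely $4$-colorable.
\end{corollary}

\begin{proof}
Every planar graph is $4$-colorable \cite{AH77}. If the coloring is not unique, apply Theorem \ref{thm:multiple}. Otherwise apply Theorem \ref{thm:main}, since by a theorem of Fowler \cite{Fowler98} every uniquely $4$-colorable planar graph on at least four vertices is a $3$-tree.
\end{proof}

\section{A Semidefinite Program with Costs}\label{sec:costs}

To single out one coloring among several, MSW fix $\alpha=-1/(k-1)$ and minimize $C\bullet X$ for a symmetric cost matrix $C$. Call this program (CP). Its dual (CD) is
\[
\begin{array}{ll}
\text{maximize} & \sum_{i\in V}y_i-\frac{2}{k-1}\sum_{ij\in E}z_{ij}\\[1mm]
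\text{subject to} & S=C-\sum_{i\in V}y_ie_ie_i^T-\sum_{ij\in E}z_{ij}(e_ie_j^T+e_je_i^T)\succeq0.
\end{array}
\]
So the feasible matrices $S$ are the positive semidefinite matrices that agree with $C$ on nonedges. For a feasible pair, the primal value minus the dual value is $S\bullet X$. As in Fact \ref{fact:duality}, this is nonnegative, and it is zero exactly when $SX=0$.

Let $G$ have a $k$-clique $K$ and a $k$-coloring $c$. List each color class in increasing order, and let $H$ be the set of unordered pairs that are consecutive in one of these lists. The cost matrix of MSW has $C_{ij}=-1$ if $\{i,j\}\in H$, and $C_{ij}=0$ otherwise. Writing their dual solution as a sum of squares again removes the inductions.

\begin{theorem}[{\cite[Theorems 4.1, 4.3, and 4.4]{MSW22}}]
For this $C$, (CD) has an optimal solution of rank $n-k+1$, and $X^c$ is the only optimal solution of (CP).
\end{theorem}

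\begin{proof}
The matrix
\[
S=\one_K\one_K^T+\sum_{\{i,j\}\in H}(e_i-e_j)(e_i-e_j)^T
\]
is positive semidefinite and agrees with $C$ on nonedges, so it is feasible. Its kernel consists of the vectors that are constant on each color class and whose $k$ class values sum to zero. This space has dimension $k-1$ and contains the columns of $X^c$. Hence $\rank S=n-k+1$ and $SX^c=0$, so $S$ and $X^c$ are optimal. Any optimal $X$ then has $SX=0$, so its columns, and by symmetry its rows, are constant on color classes. The constraints make $X$ agree with $X^c$ on $K\times K$, and $K$ meets every class, so $X=X^c$.
\end{proof}

\section{Further Thoughts and Open Questions}\label{sec:further}

In this section, we give two further uses of Lemma \ref{lem:cliques}. Neither is needed for the proofs above.

\subsection{All Optimal Dual Solutions}

For a $(k-1)$-tree, any certificate for Theorem \ref{thm:main} must be a weighted average over cliques. The elimination below is the familiar one for matrices with a chordal pattern; compare Agler, Helton, McCullough, and Rodman \cite{AHMR88}.

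\begin{theorem}
For a $(k-1)$-tree, the optimal solutions of (SVCN-D) are exactly the convex combinations of the matrices $\one_{Q_t}\one_{Q_t}^T/(k(k-1))$, $t=k,\dots,n$. The rank of such a combination is its number of positive weights.
\end{theorem}

\begin{proof}
These combinations are optimal by Lemma \ref{lem:cliques} and convexity. The vectors $\one_{Q_t}$ are linearly independent because their last nonzero entries are in different positions, and this gives the statement about rank.

Conversely, let $S$ be optimal and let $c$ be a $k$-coloring. Let $L$ be the space of symmetric matrices $T$ that vanish on nonedges and satisfy $\sum_jT_{ij}u_{c(j)}=0$ for all $i$. It contains each $\one_{Q_t}\one_{Q_t}^T$, and it contains $S$ because $SX^c=0$. Suppose that $T\in L$ is supported on its leading $t\times t$ block, where $t\ge k$. Then row $t$ is supported on $Q_t$, which has one vertex of each color. Every linear dependence among $u_1,\dots,u_k$ has equal coefficients, so this row is $\lambda_t\one_{Q_t}^T$ for some $\lambda_t$. Subtracting $\lambda_t\one_{Q_t}\one_{Q_t}^T$ clears row and column $t$.

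Starting from $S$, do this for $t=n,\dots,k$. What remains is an element of $L$ supported on the leading $(k-1)\times(k-1)$ block, and it is zero because $u_{c(1)},\dots,u_{c(k-1)}$ are independent. Thus $S=\sum_t\lambda_t\one_{Q_t}\one_{Q_t}^T$. For each $t$, choose $x$ with $\one_{Q_t}^Tx=1$ and $\one_{Q_s}^Tx=0$ for $s\ne t$; then $\lambda_t=x^TSx\ge0$. Finally, $\tr S=1/(k-1)$ gives $k(k-1)\sum_t\lambda_t=1$.
\end{proof}

\subsection{Perfect Graphs}

MSW ask which graphs have a dual optimum of sufficiently high rank. By Lemma \ref{lem:cliques}, it is enough for a $k$-colorable graph to have $n-k+1$ cliques of size $k$ with linearly independent indicator vectors. This settles the question for {\em perfect} graphs, those in which every induced subgraph has equal chromatic and clique numbers. The link between the rank of the maximum cliques and unique colorability of perfect graphs is due to Fonlupt and Seb\H{o} \cite{FS90}. We derive the direction that we need from the following theorem.

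\begin{fact}[\cite{Chvatal75}]\label{fact:stab}
If $G$ is perfect, then $P=\{x\ge0:\one_Q^Tx\le1\text{ for every clique }Q\}$ is the convex hull of the indicator vectors of the independent sets of $G$.
\end{fact}

\begin{theorem}
A perfect graph $G$ with clique number $k\ge2$ has an optimal solution of (SVCN-D) of rank at least $n-k+1$ if and only if it is uniquely $k$-colorable.
\end{theorem}

\begin{proof}
Since $G$ is $k$-colorable, necessity follows from Theorem \ref{thm:multiple}. For sufficiency, let $\cQ$ consist of all $k$-cliques, and let $F$ be the face of $P$ on which $\one_Q^Tx=1$ for every $Q\in\cQ$. By Fact \ref{fact:stab}, a vertex of $F$ is the indicator vector of an independent set $I$ that meets every $k$-clique. By perfection, $G-I$ is $(k-1)$-colorable, so $I$ is a class of the unique $k$-coloring. Hence $F$ has at most $k$ vertices, and $\dim F\le k-1$. The point $\one/k$ lies in $F$, and the only inequalities of $P$ tight there are those from $\cQ$. So for each $x\in\ker S(\cQ)$ we have $\one/k+\varepsilon x\in F$ when $|\varepsilon|$ is small. Therefore $\dim\ker S(\cQ)\le k-1$.
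\end{proof}

\subsection{Open Questions}

Our argument does not settle the characterization problem of MSW for graphs that are neither planar nor perfect. Two narrower questions suggest themselves for $k$-colorable graphs with a $k$-clique. When does the average over all $k$-cliques have the largest rank among optimal dual solutions? And if the reference solution is the only primal optimum, must some dual optimum have sufficiently high rank?

\end{document}
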